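\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Robust Controller Synthesis under Markovian Actuator Failures Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-input linear time-invariant plants whose actuation fails according to a Markov chain, never more than $h$ times in a row. For every fixed $h\geq1$, and in bounded dimension, we prove that no algorithm decides whether a causal controller can drive the state to zero under all admissible failure sequences. We then consider the design of a periodic linear gain, of unrestricted period, that is mean square stabilizing and meets state and input bounds with probability one. Its feasibility is undecidable even when each requirement alone can be met by a constant gain, and the size of its largest region of attraction cannot be approximated within any factor. Finally, for general Markov jump linear systems, we show that stabilizability of the $q$-th moment is undecidable for every rational $q>1$ with odd numerator.
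\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLS) are a standard model for plants whose actuators fail at random. When the state and mode are measured, their mean square stabilizability is equivalent to one linear matrix inequality (LMI) \cite{costa}. Applications such as stationkeeping under missed thrust \cite{halo} also call for guarantees along individual failure sequences. Shrivastava and Oguri \cite{source} therefore seek periodic gains that are mean square stabilizing and obey state and input constraints with probability one. They minimize a quadratic cost or maximize the region of attraction, using LMIs that are sufficient for these requirements. This raises the question of whether a finite test can also be necessary.

Two results suggest that it can. Lee and Dullerud \cite{lee} characterize uniform stabilization of switched systems by an infinite sequence of LMIs, so a computable bound on its length would give a test. Jungers, Kundu and Heemels \cite{jkh} treat linear time-invariant (LTI) plants whose input is lost in a pattern generated by an automaton, and prove that stabilizability is decidable. Their input may depend on future losses, however, and they leave the causal case for further work.

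On the negative side, boundedness of all products of two matrices is undecidable \cite{bt,bc}. This has been carried over to given feedback loops with switched delays \cite{jdd} and to continuous time \cite{ct}. Stabilizability is undecidable when the controller chooses the switching signal \cite{jm}, and growth rates of odd moments are NP-hard to compute \cite{jp}. These results encode a hard problem in a prescribed family of matrices. Under actuator failures there is a single state matrix and the designer chooses the closed loop, so they do not apply directly.

We show that the causal problem is undecidable all the same, and make three contributions. First, we construct LTI plants for which stabilizability under failures depends on the signs of certain weights attached to the failure sequences (Theorems~\ref{thm:no} and~\ref{thm:yes}). Second, we use them to prove that the causal version of the stabilizability problem of \cite{jkh} is undecidable, and that no algorithm solves either design problem of \cite{source} when the period of the gain is free (Theorem~\ref{thm:main} and Corollary~\ref{cor}). This holds already for multi-input plants with at most $216$ states whose actuation never fails twice in a row. Third, we prove that for general MJLS the mean square test has no counterpart for the third moment, or for any rational order $q>1$ with odd numerator (Theorem~\ref{thm:mom}).

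The sign criterion borrows the duality between arbitrage and martingale measures \cite{hk}. It is also known to be undecidable whether weights generated by matrix products form a probability distribution \cite{de}. What is new here is the realization of this sign problem as a stabilization problem.

\subsection{Notation}
$\Z_a^b$ is the set $\{a,\ldots,b\}$. The Euclidean norm and its induced norm are written $\|\cdot\|$, and $e_1,e_2,\ldots$ is the standard basis. For a word $w=\tau_1\cdots\tau_l$, we write $|w|=l$ and $H_w=H_{\tau_1}\cdots H_{\tau_l}$, and likewise for other indexed families. The empty word $\emptyset$ gives the identity. $\operatorname{cone}X$ is the set of finite nonnegative combinations of elements of $X$, and $M^{\otimes b}$ is a Kronecker power.

\section{Background}

\subsection{Plants with Markovian Actuator Failures}
Fix $h\geq1$. The mode $\omega_k\in\Z_0^h$ counts consecutive failures. It is a homogeneous Markov chain that moves from $i<h$ to $0$ or to $i+1$, both with positive probability, and from $h$ to $0$. The plant is
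\begin{equation}\label{plant}
x_{k+1}=Ax_k+\gamma_kBu_k,\qquad \gamma_k=\mathbf 1_{\omega_k=0},
\end{equation}
with $x_k\in\R^n$. A mode sequence is \emph{admissible} if all its transitions have positive probability. Its initial mode is arbitrary. A bound on $x_k$ or $u_k$ holds with probability one for every initial mode iff it holds along every admissible sequence.

A time with $\gamma_k=1$ is called a \emph{delivery}. The gaps between deliveries are independent, and equal $\tau\in\Z_1^{h+1}$ with probability $\pi_\tau>0$.

A \emph{causal controller} chooses $u_k$ as any function of $x_0$ and $\omega_0,\ldots,\omega_k$. A \emph{periodic gain} is a controller $u_k=K_k(\omega_k)x_k$ with $K_{k+T}=K_k$ for some $T$. We denote its closed-loop transition matrix by $\Phi(k,0)$. The closed loop is mean square stable (MSS) if $\E\|x_k\|^2\to0$ for all $x_0$ and $\omega_0$.

\begin{definition}
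The plant is \emph{surely stabilizable} if some causal controller gives $x_k\to0$ for every $x_0$ along every admissible sequence. A periodic gain is \emph{uniformly stabilizing} if there are $C$ and $\lambda<1$ with $\|\Phi(k,0)\|\leq C\lambda^k$ along every admissible sequence.
\end{definition}

\begin{definition}
The \emph{region of attraction} $\mathcal R_\Gamma(K)$ of a periodic gain is the set of $x_0$ such that, for every initial mode, $\E\|x_k\|^2\to0$ and
\begin{equation}\label{constr}
\|x_k\|\leq\Gamma,\quad\|u_k\|\leq\Gamma\qquad\forall k,\ \text{w.p. }1.
\end{equation}
\end{definition}
This set is convex and symmetric about the origin.

\subsection{Post's Correspondence Problem}
\begin{theorem}[Neary \cite{neary}]\label{thm:pcp}
Given five pairs $(\alpha_j,\beta_j)$ of words over $\{1,2\}$, it is undecidable whether $\alpha_{j_1}\cdots\alpha_{j_l}=\beta_{j_1}\cdots\beta_{j_l}$ for some nonempty sequence of indices.
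\end{theorem}
The problem remains undecidable if we require $j_1=1$, since five such questions answer the original one. We may also assume $\alpha_1\neq\beta_1$. The terms \emph{instance} and \emph{solvable} will refer to this version. The following encoding is standard; see \cite{paterson,bc}.

\begin{lemma}\label{lem:pcp}
From an instance one can compute $d\leq6$, invertible rational $d\times d$ matrices $N_1,\ldots,N_5$ and rational vectors $c,g$ with the following properties. The vectors $N_vg$ span $\R^d$, $c^\top g>0$, and $c^\top N_vg<0$ for some word $v$ iff the instance is solvable.
\end{lemma}
\begin{proof}
Let $[\alpha]$ be the value of $\alpha$ in base three. Distinct words have distinct values. Put $\chi(y,z)=(1,y,z,y^2,yz,z^2)$ and define $N_j$ by
\[
N_j\chi(y,z)=\chi\big(3^{|\alpha_j|}y+[\alpha_j],\,3^{|\beta_j|}z+[\beta_j]\big).
\]
This integer matrix is triangular with positive diagonal. Let $g=\chi([\alpha_1],[\beta_1])$ and $c^\top\chi(y,z)=2(y-z)^2-1$. Then $c^\top N_{j_l}\cdots N_{j_2}g$ equals $-1$ if $1,j_2,\ldots,j_l$ is a solution, and is at least $1$ otherwise. Finally, restrict everything to the span of the $N_vg$.
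\end{proof}

\section{Stabilizability Criteria under Actuator Failures}

\subsection{A Class of Plants}
Throughout this section, $H_1,\ldots,H_{h+1}$ are invertible $m\times m$ matrices and $e$ is a vector such that
\begin{equation}\label{standing}
\sum_{\tau=1}^{h+1}H_\tau e=e,\qquad\operatorname{span}\{H_we\}=\R^m .
\end{equation}
Starting from $e$, build a basis by repeatedly adding a vector $H_\tau f$, where $f$ has already been chosen. After this change of coordinates,
\begin{equation}\label{basis}
e_1=e,\qquad e_j=H_{\tau(j)}e_{j'}\ \text{ with }j'<j\quad(j\geq2).
\end{equation}
Define $G_\tau$ by $G_\tau e=e$ and $G_\tau e_j=\mathbf 1_{\tau=\tau(j)}e_{j'}$ for $j\geq2$. Checking on the basis gives
\begin{equation}\label{G}
\sum_\tau H_\tau G_\tau=I,\qquad\|G_\tau a\|_1\leq\|a\|_1 .
\end{equation}
Moreover, any product of $m-1$ matrices $G_\tau$ maps $\R^m$ into the line $\R e$.

The plant has state $x=(x^0,\ldots,x^h)$, where $x^i=(a^i,r^i)\in\R^m\times\R^{(h+1)m}$, and input $u=(u^1,\ldots,u^h,v)$. Its equations are
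\begin{equation}\label{comp}
\begin{aligned}
x^{i-1}_{k+1}&=x^i_k+\gamma_ku^i_k,\qquad i\in\Z_1^h,\\
a^h_{k+1}&=H_{h+1}^{-1}\Big(a^0_k-\sum_{\tau=1}^hH_\tau a^{\tau-1}_{k+1}\Big),\\
r^h_{k+1}&=\gamma_kv_k .
\end{aligned}
\end{equation}
Substituting the first line into the second puts this in the form \eqref{plant}, with $n=(h+1)(h+2)m$. We call $x^0$ the \emph{head}. The components $r^i$ serve only as memory for the controller. Two facts follow directly from \eqref{comp}.

\emph{(F1)} At a delivery $k$ with head $(a,r)$, the attainable states $x_{k+1}$ are exactly the tuples $(\xi(1),\ldots,\xi(h+1))$, where $\xi(\tau)=(a(\tau),r(\tau))$, such that
\begin{equation}\label{split}
a=\sum_{\tau=1}^{h+1}H_\tau a(\tau).
\end{equation}
The required input is $u^i=\xi(i)-x^i_k$, $v=r(h+1)$.

\emph{(F2)} If the first delivery at or after a time $k$ is $k+i$, then $i\leq h$ and $x^0_{k+i}=x^i_k$.

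Thus, at each delivery, the controller chooses candidates $\xi(\tau)$ subject to \eqref{split}, and the next gap $\tau$ selects which candidate is the head at the next delivery.

Write $a(w)$ for the first part of the head after the sequence of gaps $w$. Under any causal controller,
\begin{equation}\label{tree}
a(w)=\sum_\tau H_\tau a(w\tau),\qquad a(\emptyset)=\sum_{|w|=l}H_wa(w).
\end{equation}
Conversely, any values $a(w)$, $|w|=l$, that satisfy the second identity are attained by a causal controller. The first identity defines the intermediate values.

\subsection{An Obstruction to Stabilization}
An invariant cone turns \eqref{tree} into an averaging identity.

\begin{theorem}\label{thm:no}
Suppose that a closed convex cone $\mathcal K\neq\R^m$ is invariant under every $H_\tau$ and has $e$ in its interior. Then \eqref{comp} is not surely stabilizable, and $\mathcal R_\Gamma(K)$ has empty interior for every periodic gain $K$ and every $\Gamma$.
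\end{theorem}
\begin{proof}
Take a nonzero linear functional $\ell$ that is nonnegative on $\mathcal K$, scaled so that $\ell(e)=1$. Since $H_\tau$ is invertible, $H_\tau e$ is also interior to $\mathcal K$. Hence there is $\eta\in(0,1)$ such that $H_\tau e-\eta e\in\mathcal K$ for all $\tau$, and $e\pm\eta a\in\mathcal K$ whenever $\|a\|\leq1$. Put $\mu(w)=\ell(H_we)$. Applying $\ell\circ H_w$ to these inclusions and to \eqref{standing} gives
\begin{equation}\label{mu}
\begin{gathered}
\sum_\tau\mu(w\tau)=\mu(w),\qquad\mu(w\tau)\geq\eta\mu(w)>0,\\
\eta\,|\ell(H_wa)|\leq\mu(w)\|a\| .
\end{gathered}
\end{equation}
Start from $\omega_0=0$ and a state with $a(\emptyset)=e$. For any causal controller, define $Z(w)=\ell(H_wa(w))/\mu(w)$. Then $Z(\emptyset)=1$, and \eqref{tree} and \eqref{mu} give
\begin{equation}\label{mart}
Z(w)=\sum_\tau\frac{\mu(w\tau)}{\mu(w)}Z(w\tau),\quad\eta|Z(w)|\leq\|a(w)\|.
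\end{equation}
So every $w$ has a successor with $Z(w\tau)\geq Z(w)$. Along the resulting admissible sequence, $\|x_k\|\geq\eta$ at every delivery. This proves the first claim.

Now suppose that $\mathcal R_\Gamma(K)$ has an interior point for some $T$-periodic gain. It then contains a neighborhood of the origin. By linearity, the closed loop is MSS, and the trajectories from the initial state above obey a common bound $\|x_k\|\leq M$. Thus $Z^*=\sup_w|Z(w)|$ lies in $[1,\infty)$.

By MSS there is $L$ such that, from each initial mode, some admissible sequence has $\|\Phi(L,0)\|\leq\eta/(2M)$. Given any $w$, continue it arbitrarily up to the next multiple of $T$. Then follow such a sequence for $L$ steps, and wait for a delivery. By periodicity and (F2), we obtain a word $w'$ with
\[
|w'|\leq L'\triangleq T+L+h,\qquad\|a(ww')\|\leq\eta/2 .
\]
Hence $|Z(ww')|\leq1/2\leq Z^*/2$. By \eqref{mart}, $Z(w)$ is an average of its values on the extensions of length $|w'|$. By \eqref{mu}, the extension $w'$ has weight at least $\eta^{L'}$. Therefore $|Z(w)|\leq(1-\eta^{L'}/2)Z^*$ for every $w$, which contradicts the definition of $Z^*$.
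\end{proof}

\subsection{A Stabilizing Periodic Gain}
In the opposite situation, the controller can stake small amounts on particular sequences of gaps in such a way that the state shrinks whichever sequence occurs. The overshoot does not depend on the length of these sequences.

\begin{theorem}\label{thm:yes}
Let $\Gamma\geq12n^2(1+\|A\|)^h$. Some constant gain for \eqref{comp} satisfies \eqref{constr} whenever $\|x_0\|\leq1$. If moreover
\begin{equation}\label{neg}
-e\in\operatorname{cone}\{H_we\},
\end{equation}
then some periodic gain $u_k=K_kx_k$ is uniformly stabilizing, and $\mathcal R_\Gamma(K)$ contains the unit ball.
\end{theorem}
\begin{proof}
Assume \eqref{neg}. By Carath\'eodory's theorem,
\[
-e=\sum_{j=1}^m\kappa_jH_{w_j}e,\qquad\kappa_j\geq0 .
\]
We may take all $w_j$ nonempty, since a term with the empty word can be moved to the left side.

\emph{Construction.} Index the coordinates of $r$ by pairs $(j,s)\in\Z_1^m\times\Z_0^h$, called \emph{bets}. If $w_j=\tau_1\cdots\tau_l$, attach to the bet $(j,s)$ the times and vectors
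\[
t_i=s+\tau_1+\cdots+\tau_i,\qquad\psi_i=-\delta\kappa_jH_{\tau_{i+1}\cdots\tau_l}e,
\]
for $i\in\Z_0^l$. Their dependence on the bet is suppressed. They satisfy
\begin{equation}\label{psi}
\psi_i=H_{\tau_{i+1}}\psi_{i+1},\quad\psi_l=-\delta\kappa_je,\quad\sum_j\psi_0=\delta e,
\end{equation}
where the sum is taken for fixed $s$. Choose $\delta>0$ so small that
\begin{equation}\label{small}
\sum_{(j,s)}\max_i\|\psi_i\|_1\leq\tfrac14 .
\end{equation}
By \eqref{psi}, both $(h+1)\delta$ and $(h+1)\delta\sum_j\kappa_j$ are then at most $1/4$. Let $t_{\max}$ be the largest of all the $t_i$, and put $T=t_{\max}+(m+1)(h+1)$.

Consider a delivery with phase $t=k\bmod T$ and head $(a,r)$. A bet is \emph{running} if $t=t_i$ for some $1\leq i<l$. Its stake is then $\rho=r_{(j,s)}$. Put
\[
z=a-\sum_{\text{running}}\rho\,\psi_i .
\]
A bet is \emph{new} if $t=t_0$. For such a bet we take $i=0$, and its stake is $\rho=z_1$, the first coordinate of $z$. Put
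\[
z'=z-\sum_{\text{new}}\rho\,\psi_0=z-\mathbf 1_{t\leq h}\,\delta z_1e .
\]
A running or new bet \emph{survives} the gap $\tau$ if $\tau_{i+1}=\tau$. Choose the candidates
\begin{equation}\label{rule}
a(\tau)=G_\tau z'+\sum_{\text{surviving }\tau}\rho\,\psi_{i+1},
\end{equation}
and let $r(\tau)$ hold the stakes of the bets surviving $\tau$, with zeros elsewhere. By \eqref{G} and \eqref{psi}, these candidates satisfy \eqref{split}. They are linear in the head, with coefficients that depend only on $t$. By (F1), this defines a $T$-periodic gain $K_k$. We use the same gain at failures, where it has no effect.

\emph{Evolution of $z$.} A surviving bet with $i+1=l$ is \emph{completed}. The other surviving bets are running at the next delivery, with unchanged stakes. Any further running bet has stake zero. Hence the next value of $z$ is
\begin{equation}\label{z}
z^+=G_\tau z'-\delta\sum_{\text{completed}}\rho\,\kappa_je .
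\end{equation}
Each bet is completed at most once per period.

\emph{First period.} Use the norm $|(a,r)|=\max(\|a\|_1,\|r\|_\infty)$, and suppose that the head at the first delivery has norm at most $1$. Then $\|z\|_1\leq5/4$ initially. We have $\|G_\tau z'\|_1\leq\|z\|_1$. As long as all stakes have modulus at most $2$, the completed bets add at most $1/2$ in total to $\|z\|_1$, by \eqref{small}. By induction, $\|z\|_1\leq2$ and $|\rho|\leq2$ throughout the period. All candidates therefore have norm at most $3$.

The period contains at least $m$ deliveries. Modulo $\R e$, equation \eqref{z} reads $z^+=G_\tau z$, so $z$ ends in $\R e$. The last delivery of any period has phase greater than $t_{\max}$, so it clears $r$. Thus the first head of the second period is $(\zeta e,0)$ with $|\zeta|\leq2$.

\emph{Later periods.} Suppose that the first head of a period is $(e,0)$. Then $z$ stays in $\R e$. There are between $1$ and $h+1$ deliveries with phase at most $h$, and each multiplies $z$ by $1-\delta$. Each completed bet subtracts $\delta\kappa_j\rho\,e$. By induction, all stakes lie in $[0,1]$, and $z_1$ is nonincreasing with total decrease at most
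\[
(h+1)\delta\Big(1+\sum_j\kappa_j\Big)\leq\tfrac12 .
\]
So the next period starts from $(\zeta e,0)$ with $\zeta\in[1/2,1-\delta]$, whatever the gaps are. By linearity, the gain is uniformly stabilizing, and the bound $3$ on the candidates holds for all time.

\emph{Constraints.} By (F2), the first head is a block of $x_0$, so its norm is at most $\sqrt n\|x_0\|$. Thus $\|x_{k+1}\|\leq3n\|x_0\|$ after every delivery $k$. At most $h$ failures occur in a row, so $\|x_k\|\leq3n(1+\|A\|)^h\|x_0\|$ for all $k$. At any phase, a head of norm at most $1$ produces candidates of norm at most $3$. By (F1), $\|K_k\|\leq3n+1$. This proves \eqref{constr} for $\|x_0\|\leq1$.

Finally, without \eqref{neg}, the constant gain defined by $a(\tau)=G_\tau a$ and $r(\tau)=0$ obeys the same state and input bounds.
\end{proof}

\subsection{Mean Square Stabilization}
Without constraints, an algebraic condition is enough.

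\begin{lemma}\label{lem:ms}
Suppose that no nonzero linear functional $\ell$ satisfies $\ell H_\tau=\pi_\tau\ell$ for all $\tau$. Then some constant gain makes \eqref{comp} MSS.
\end{lemma}
\begin{proof}
Suppose that every finite relation $\sum_w\theta(w)H_we=0$ implied $\sum_w\theta(w)\pi_w=0$. Then $H_we\mapsto\pi_w$ would extend to a functional of the excluded kind. So there is a relation with $\sum_w\theta(w)\pi_w=1$. Since $H_we=\sum_\tau H_{w\tau}e$ and $\pi_w=\sum_\tau\pi_{w\tau}$, we may assume that all its words have the same length.

By \eqref{tree}, the values $a(w)=(1-\delta\theta(w))e$ are attainable from $e$. Their mean square is $1-2\delta+O(\delta^2)$, which is less than $1$ for small $\delta>0$. Use the $G_\tau$ to bring $a$ into $\R e$, and then repeat this step, with $r(\tau)=0$ throughout. The cost $\E\sum_k(\|x_k\|^2+\|u_k\|^2)$ is finite from every initial condition.

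The finite-horizon coupled Riccati solutions for this cost are therefore bounded, and they increase to a limit $P(i)\succeq I$. The closed-loop matrices $\phi(i)$ of the associated constant gain satisfy $P(i)-\phi(i)^\top\sum_jp_{ij}P(j)\phi(i)\succeq I$, where $p_{ij}$ are the transition probabilities. This implies MSS \cite{costa}.
\end{proof}

\section{Undecidability of Controller Design}

We consider the two design problems of \cite{source}, with identity weights and norm constraints. The plant \eqref{plant} is $T$-periodic for every $T$, and we let the designer choose the period.

\begin{problem}\label{p1}
Minimize $\max_{x_0,\omega_0}\E\sum_k(\|x_k\|^2+\|u_k\|^2)$ over periodic gains, subject to \eqref{constr}, where $x_0$ ranges over $\operatorname{conv}\{\pm e_1,\ldots,\pm e_n\}$.
\end{problem}
\begin{problem}\label{p2}
Maximize, over periodic gains, the radius of the largest ball contained in $\mathcal R_\Gamma(K)$.
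\end{problem}

\subsection{Design under Actuator Failures}

\begin{theorem}\label{thm:main}
Fix $h\geq1$ and the failure chain. From an instance of Post's problem one can compute an integer $\Gamma$ and a rational plant \eqref{plant} with $n\leq36(h+1)(h+2)$ such that the following hold.
\begin{enumerate}
\item[(a)] Some constant gain is mean square stabilizing, and some constant gain satisfies \eqref{constr} whenever $\|x_0\|\leq1$.
\item[(b)] If the instance is solvable, some periodic gain $K$ is uniformly stabilizing, and $\mathcal R_\Gamma(K)$ contains the unit ball.
\item[(c)] If it is not solvable, the plant is not surely stabilizable, and $\mathcal R_{\Gamma'}(K)$ has empty interior for every periodic gain $K$ and every $\Gamma'$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} We use a block shift and a rank-one reset, two devices found in \cite{bt}. Here they must also produce invertible matrices and the exact identity \eqref{standing}.

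Take the data of Lemma~\ref{lem:pcp} and let $m=6d$. Divide $\R^m$ into blocks $0,\ldots,5$, and write $z^{[i]}$ for the vector with $z$ in block $i$ and zeros elsewhere. Let $S$ be the cyclic shift of the blocks, and put
\[
D=\operatorname{blkdiag}(I,N_1,\ldots,N_5),\quad\hat g=g^{[0]},\quad\hat c=c^{[0]}.
\]
For rational $\epsilon>0$ with $\epsilon(\|D\|+h)\leq1/4$, define
\begin{equation}\label{e}
e=\big(I-\epsilon(D+hS)\big)^{-1}\hat g=\sum_{k\geq0}\epsilon^k(D+hS)^k\hat g .
\end{equation}
As $\epsilon\to0$, we have $\hat c^\top e\to c^\top g>0$. Halve $\epsilon$ until $0<\hat c^\top e<2c^\top g$, and set
\begin{equation}\label{H}
H_1=\epsilon D+\frac{\hat g\hat c^\top}{\hat c^\top e},\qquad H_2=\cdots=H_{h+1}=\epsilon S .
\end{equation}
Then $\sum_\tau H_\tau e=\epsilon(D+hS)e+\hat g=e$.

The matrix $H_1$ is block diagonal. It has the simple eigenvalue $\lambda=\epsilon+c^\top g/\hat c^\top e>1/2$, with right and left eigenvectors $\hat g$ and $\hat c$. Its other eigenvalues are nonzero and have modulus at most $1/4$. So every $H_\tau$ is invertible, and
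\begin{equation}\label{limit}
\lambda^{-k}H_1^k\longrightarrow\hat g\hat c^\top/(c^\top g).
\end{equation}

Let $\mathcal C=\operatorname{cone}\{H_we\}$. Its closure $\overline{\mathcal C}$ is invariant under $H_1$ and $S$, and by \eqref{limit} under $\hat g\hat c^\top$. Since $\hat c^\top e>0$, it contains $\hat g$. The shift moves a vector $z^{[i]}$ to any block, and $H_1z^{[j]}=\epsilon(N_jz)^{[j]}$ for $j\geq1$. Therefore
\begin{equation}\label{spread}
z^{[0]}\in\overline{\mathcal C}\ \Longrightarrow\ (N_vz)^{[i]}\in\overline{\mathcal C}\quad\forall v,i .
\end{equation}
The vectors $(N_vg)^{[i]}$ span $\R^m$, so \eqref{standing} holds. Compute the basis \eqref{basis}, form the plant \eqref{comp}, and take an integer $\Gamma\geq12n^2(1+\|A\|)^h$. The hypotheses checked below do not depend on the basis.

\emph{Proof of (a).} Suppose that $\ell\neq0$ and $\ell H_\tau=\pi_\tau\ell$ for all $\tau$. The only positive eigenvalue of $S$ is $1$. Hence $\pi_\tau=\epsilon$ for $\tau\geq2$, and all blocks of $\ell$ equal the same row vector $\ell_0\neq0$. Block $1$ of $\ell H_1=\pi_1\ell$ reads $\epsilon\ell_0N_1=\pi_1\ell_0$. Thus
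\[
1=\sum_\tau\pi_\tau\leq\epsilon(\|D\|+h)\leq\tfrac14,
\]
a contradiction. Now apply Lemma~\ref{lem:ms} and the first claim of Theorem~\ref{thm:yes}.

\emph{Proof of (b).} Choose $v$ with $c^\top N_vg<0$. Applying $\hat g\hat c^\top$ to $(N_vg)^{[0]}$ shows that $-\hat g\in\overline{\mathcal C}$. By \eqref{spread}, $\overline{\mathcal C}$ contains a spanning set together with its negative, so $\overline{\mathcal C}=\R^m$. A dense convex subset of $\R^m$ is all of $\R^m$. Hence $-e\in\mathcal C$, and Theorem~\ref{thm:yes} applies.

\emph{Proof of (c).} Now $c^\top N_vg\geq0$ for all $v$. Let $\mathcal K$ be the closed convex cone generated by the vectors $(N_vg)^{[i]}$. It is invariant under $D$, $S$ and $\hat g\hat c^\top$, and hence under every $H_\tau$. The nonzero functional $(c^\top,\ldots,c^\top)$ is nonnegative on it, so $\mathcal K\neq\R^m$.

Expanding \eqref{e} expresses $e$ as a sum of elements of $\mathcal K$ in which every generator has a positive coefficient. In particular, $e$ is a strictly positive combination of a basis of generators, plus an element of $\mathcal K$. So $e$ is interior to $\mathcal K$, and Theorem~\ref{thm:no} applies.
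\end{proof}

The criterion in \cite{source} asks a Lyapunov function to decrease over one period. In that spirit, call $T$ \emph{certifying} if some $T$-periodic gain and some matrices $P(i)\succ0$ satisfy
\begin{equation}\label{cert}
\Phi(T,0)^\top P(\omega_T)\Phi(T,0)\prec P(\omega_0)
\end{equation}
along every admissible sequence.

\begin{corollary}\label{cor}
Fix $h\geq1$ and the failure chain. Consider rational data $(A,B,\Gamma)$ with $n\leq36(h+1)(h+2)$. The following statements hold even when the data are promised to have property (a).
\begin{enumerate}
\item[(i)] Sure stabilizability is undecidable. So is the existence of a uniformly stabilizing periodic gain.
\item[(ii)] It is undecidable whether Problem~\ref{p1} has a feasible gain of finite cost.
\item[(iii)] No algorithm distinguishes an optimal value of $0$ from an optimal value of at least $1$ in Problem~\ref{p2}.
\item[(iv)] Among plants that have a certifying period, the least one is not bounded by any computable function of the data.
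\end{enumerate}
\end{corollary}
\begin{proof}
Statements (i) and (iii) follow from Theorems~\ref{thm:pcp} and~\ref{thm:main}. For (ii), the gain in (b) is feasible and has finite cost. Conversely, a feasible gain of finite cost has the whole initial polytope in its region of attraction, which (c) excludes.

For fixed $T$, condition \eqref{cert} is a finite system of polynomial inequalities, so its feasibility is decidable \cite{tarski}. In case (b), a large multiple of the period is certifying with $P(i)=I$. In case (c) no period is certifying, because \eqref{cert} makes the gain uniformly stabilizing. A computable bound would therefore decide Post's problem, which proves (iv).
\end{proof}

\begin{remark}
The difficulty comes from causality. A controller that knows the next gap $\tau$ can choose $\xi(\tau)=0$, satisfy \eqref{split} with another candidate, and set the whole state to zero at the next delivery. Every plant \eqref{comp} is thus stabilizable in the sense of \cite{jkh}.
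\end{remark}

\subsection{Design for Other Moments}
One might hope to recover an exact test by replacing hard constraints with a higher moment of the state. For general MJLS, this fails already at the third moment.

\begin{theorem}\label{thm:mom}
Fix a rational $q>1$ whose numerator in lowest terms is odd. Consider rational systems $x_{k+1}=A(\omega_k)x_k+Bu_k$, where the $\omega_k$ are i.i.d.\ on seven modes with rational probabilities. It is undecidable whether some causal controller achieves $\E\|x_k\|^q\to0$ for all $x_0$ and $\omega_0$. This holds in a dimension bounded in terms of $q$.
\end{theorem}
\begin{proof}
\emph{Construction.} Write $q'=q/(q-1)=\nu/b$, where $\nu$ and $b$ are positive integers and $\nu$ is odd. Take the data of Lemma~\ref{lem:pcp}. For $j\in\Z_1^5$, let $M_j=\epsilon N_j$, with rational $\epsilon>0$ such that $\|M_j\|\leq1$. Below, $v$ denotes a word over $\Z_1^5$. Put $f(v)=c^\top M_vg$ and
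\[
\begin{aligned}
\theta&=\sum_v10^{-|v|}f(v)^\nu\\
&=(c^{\otimes\nu})^\top\Big(I-\tfrac1{10}\sum_{j=1}^5M_j^{\otimes\nu}\Big)^{-1}g^{\otimes\nu}.
\end{aligned}
\]
This number is rational and tends to $(c^\top g)^\nu$ as $\epsilon\to0$. Choose $\epsilon$ so that $\theta>0$, and then an integer $s>0$ with $s^\nu\theta>2$. Let $M_6=s\,gc^\top$ and $M_7=0$. The mode probabilities are
\[
\pi_1=\cdots=\pi_5=\tfrac1{10},\quad\pi_6=\frac1{s^\nu\theta},\quad\pi_7=\tfrac12-\pi_6 .
\]

The space $V=\operatorname{span}\{(M_vg)^{\otimes b}\}$ is invariant under the maps $H_\sigma=\pi_\sigma M_\sigma^{\otimes b}$, and $H_1$ is invertible on it. Define a system on $V^7$, which has dimension at most $7\cdot6^b$, by
\[
\begin{aligned}
x^1_{k+1}&=H_1^{-1}\Big(x_k^{\omega_k}-\sum_{\sigma=2}^7H_\sigma u^\sigma_k\Big),\\
x^\sigma_{k+1}&=u_k^\sigma,\qquad\sigma\in\Z_2^7 .
\end{aligned}
\]
For $w=\omega_1\cdots\omega_k$, put $a(w)=x_k^{\omega_k}$. As in \eqref{tree}, the values attainable by causal controllers at time $k$ are exactly those with
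\begin{equation}\label{mean}
a(\emptyset)=\E\big[M_w^{\otimes b}a(w)\big].
\end{equation}

Define $U_0=1$ and, for $l,k\geq1$,
\[
\varphi_l=\frac1\theta\sum_{|v|=l-1}10^{-|v|}|f(v)|^\nu,\quad U_k=\sum_{l=1}^k\varphi_lU_{k-l}.
\]
Because $\nu$ is odd, $\sum_l\varphi_l=1$ if the instance is not solvable, and $\sum_l\varphi_l>1$ if it is. Words containing the letter $7$ have $M_w=0$. Also, $c^\top M_vM_6=sf(v)c^\top$. Cutting each word after every occurrence of $6$ therefore gives, for $|w|=k$,
\begin{align}
\E|c^\top M_wg|^\nu&=\theta U_{k+1},\label{ren1}\\
\E\|M_w^\top c\|^\nu&\leq\|c\|^\nu\sum_{j=0}^k2^{-j}U_{k-j}.\label{ren2}
\end{align}
In \eqref{ren2}, $j$ is the length of the final segment without a $6$.

\emph{Unsolvable instances.} Here $U_k\leq1$ by induction. Start from $a(\emptyset)=g^{\otimes b}$ and pair \eqref{mean} with $c^{\otimes b}$. H\"older's inequality and \eqref{ren2} yield
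\[
\begin{aligned}
0<(c^\top g)^b&\leq\E\big[\|M_w^\top c\|^b\|a(w)\|\big]\\
&\leq(2\|c\|^\nu)^{1/q'}\big(\E\|a(w)\|^q\big)^{1/q}.
\end{aligned}
\]
So $\E\|x_k\|^q$ stays away from zero under every causal controller.

\emph{Solvable instances.} Choose $L$ and $\lambda>1$ with $\sum_{l\leq L}\varphi_l\lambda^{-l}\geq1$. Since $\varphi_1>0$, all $U_k$ are positive. Induction then gives $U_k\geq C\lambda^k$ for some $C>0$.

Let $\mathcal B_k\subset V$ be the set of vectors $\E[\zeta(w)(M_wg)^{\otimes b}]$, where $\zeta$ is a real function on words of length $k$ with $\E|\zeta|^q\leq1$. This set is compact and convex. Its support function at $y\in V$ is $F_k(y)^{1/q'}$, where
\[
F_k(y)=\E\big|y^\top(M_wg)^{\otimes b}\big|^{q'} .
\]
For $k>|v|$, keep only the words that begin with $v6$. By \eqref{ren1},
\[
F_k(y)\geq10^{-|v|}\big|y^\top(M_vg)^{\otimes b}\big|^{q'}U_{k-|v|}.
\]
Finitely many vectors $(M_vg)^{\otimes b}$ span $V$, so $F_k\to\infty$ uniformly on the unit sphere of $V$. Hence some $\mathcal B_k$ contains the ball of radius $2\|g\|^b$ about the origin.

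By scaling, every $a(\emptyset)\in V$ then admits values $a(w)\in\R g^{\otimes b}$ that satisfy \eqref{mean} and
\[
\E\|a(w)\|^q\leq2^{-q}\|a(\emptyset)\|^q .
\]
There are finitely many words of length $k$, each of positive probability, so the intermediate states are bounded by a fixed multiple of $\|a(\emptyset)\|$. Repeating this plan every $k$ steps makes the $q$-th moment decay exponentially. Theorem~\ref{thm:pcp} completes the proof.
\end{proof}

\section{Illustrative Example}
The role of the signs is already visible for $h=m=1$. Omit the memory $r$ from \eqref{comp}, and take $(H_1,H_2)=(\frac12,\frac12)$ or $(\frac32,-\frac12)$. The two plants are
\[
A=\begin{bsmallmatrix}0&1\\2&-1\end{bsmallmatrix},\ B=\begin{bsmallmatrix}1\\-1\end{bsmallmatrix}
\quad\text{and}\quad
A=\begin{bsmallmatrix}0&1\\-2&3\end{bsmallmatrix},\ B=\begin{bsmallmatrix}1\\3\end{bsmallmatrix}.
\]
Both are controllable, and both have eigenvalues of moduli $1$ and $2$. Let a delivery be followed by a failure with probability $0.2$.

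For the first plant, $K=[1\ \ {-1}]$ keeps the head constant, so every trajectory is bounded. The gain $K=[0.4\ \ {-1}]$ multiplies the head by $0.4$ or $1.6$ between deliveries. It is mean square stabilizing, because $0.8(0.4)^2+0.2(1.6)^2=0.64$. The proof of Theorem~\ref{thm:no} does not involve $r$, and it applies with $\mathcal K=[0,\infty)$. Hence no periodic gain has a region of attraction with an interior point, however loose the constraints are.

For the second plant, $K=[0.5\ \ {-1}]$ multiplies the head by $0.5$ or $-0.5$, and is uniformly stabilizing. Here the negative weight appears after a single gap. In Theorem~\ref{thm:main}, no computable bound tells how many gaps must be examined.

\section{Conclusion}
We have shown that causal stabilization of an LTI plant under all admissible actuator failures is undecidable. The same holds for constrained mean square design over periodic gains of free period, and for stabilization of odd moments of order at least three in general MJLS. Any terminating sufficient test for these problems must therefore be conservative.

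The results have definite limits. The hard plants have many inputs and lie close to the boundary of stabilizability, so the proofs say nothing about single-input plants or about tests that allow a margin. The statements on regions of attraction concern linear periodic gains, and do not cover nonlinear controllers. We also do not settle the constrained problem with a prescribed period, or moments of even order $q\geq4$.

\begin{thebibliography}{99}
\bibitem{costa} O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{halo} S.~Shrivastava and K.~Oguri, ``Robust halo orbit stationkeeping under missed thrust events and maneuver execution errors,'' arXiv:2610.12906.
\bibitem{source} S.~Shrivastava and K.~Oguri, ``Robust controller synthesis under Markovian mode switching with periodic LTV dynamics,'' arXiv:2409.11537.
\bibitem{lee} J.-W. Lee and G.~E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol.~42, pp.~205--218, 2006.
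\bibitem{jkh} R.~M. Jungers, A.~Kundu, and W.~P.~M.~H. Heemels, ``Observability and controllability analysis of linear systems subject to data losses,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. arXiv:1609.05840.
\bibitem{bt} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol.~41, pp.~135--140, 2000.
\bibitem{bc} V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, pp.~231--245, 2003.
\bibitem{jdd} R.~M. Jungers, A.~D'Innocenzo, and M.~D. Di~Benedetto, ``Feedback stabilization of dynamical systems with switched delays,'' arXiv:1207.5119.
\bibitem{ct} ``Uniform stability of continuous-time switched linear systems is undecidable,'' arXiv:2612.44214.
\bibitem{jm} R.~M. Jungers and P.~Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017.
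\bibitem{jp} R.~M. Jungers and V.~Yu. Protasov, ``Fast methods for computing the $p$-radius of matrices,'' \emph{SIAM J. Sci. Comput.}, vol.~33, 2011.
\bibitem{hk} J.~M. Harrison and D.~M. Kreps, ``Martingales and arbitrage in multiperiod securities markets,'' \emph{J. Econ. Theory}, vol.~20, pp.~381--408, 1979.
\bibitem{de} F.~Denis and Y.~Esposito, ``On rational stochastic languages,'' \emph{Fundam. Inform.}, vol.~86, 2008.
\bibitem{neary} T.~Neary, ``Undecidability in binary tag systems and the Post correspondence problem for five pairs of words,'' in \emph{Proc. STACS}, LIPIcs vol.~30, pp.~649--661, 2015.
\bibitem{paterson} M.~S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol.~49, pp.~105--107, 1970.
\bibitem{tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.
\end{thebibliography}

\end{document}
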